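\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[subsection]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\supp}{\mathrm{supp}}
\newcommand{\sgn}{\mathrm{sign}}
\newcommand{\nz}{\mathrm{nz}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}

\title{Universal Support Recovery in One-bit Compressed Sensing\\ in Time Nearly Linear in the Sparsity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In one-bit compressed sensing (1bCS), a $k$-sparse vector $x\in\R^n$ is observed only through $y=\sgn(Ax)$. We study how quickly $\supp(x)$ can be decoded when one matrix $A\in\R^{m\times n}$ must serve all signals. The best sublinear-time schemes, due to Li and Mazumdar, use a factor $\log n$ more measurements than slow schemes, and take time $O(k^3\log(n/k)\log n)$ for exact recovery.

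We give deterministic decoders that run in time $D=O(k\log(n/k)\log\log(n/k))$ at every level of accuracy. They achieve (i) exact recovery with $m=O(k^2\min\{\log(n/k),\log_k^2n\})$, and (ii) $\epsilon$-approximate and $\epsilon$-superset recovery with $m=O(k\log(n/k)(\epsilon^{-1}+\log\log(n/k)))$. The time is within a factor $\log\log(n/k)$ of the number of bits that any exact decoder must inspect. For exact recovery, and for all $\epsilon\le1/\log\log(n/k)$, it comes at no cost in measurements. For probabilistic exact recovery, we show that the optimal number of measurements is $\Theta(\min\{n,k\log n\})$, and that it is attained with $D=O(m)$.
\end{abstract}

\section{Introduction}\label{sec:intro}
One-bit compressed sensing (1bCS)~\cite{BB08} asks what can be learned about a sparse vector from the signs of a few linear measurements. A basic goal is to find the positions of its nonzero entries~\cite{GNJN13,ABK17,FGM19,MMP22}. These positions can be written down with about $k\log(n/k)$ bits, where $n$ is the dimension and $k$ the sparsity, so one may hope to decode them in about that many steps.

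Known decoders for worst-case signals are much slower. Most of them test the $n$ coordinates one by one. Li and Mazumdar~\cite{LM25} recently gave schemes, called EDOCS, that run in time polynomial in $k$ and $\log n$. Their exact decoder is cubic in $k$, and both of their universal schemes spend an extra factor $\log n$ in measurements. They ask whether fast decoding is possible without extra measurements, and whether it extends to superset recovery.

Fast decoders are well developed in nonadaptive group testing~\cite{INR10,NPR11,CN20,PS20}. The obstacle to using them in 1bCS is cancellation: a measurement can vanish even though it involves nonzero entries of the signal. We show how to handle cancellation at a cost of a factor $\log\log(n/k)$, and how to finish decoding while reading only a small part of the measurements.

\subsection{Basic Notations}
We write $[n]=\{1,\dots,n\}$ and $\log=\log_2$. The $i$-th row of a matrix $A$ is $A^i$, and $[A';A'']$ denotes vertical concatenation. A row \emph{meets} a set $T\subseteq[n]$ if its support intersects $T$. It \emph{isolates} $j$ in $T$ if this intersection is $\{j\}$. Throughout, $1\le k\le n$ and
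\[
L:=\lceil\log(en/k)\rceil\ge2,\qquad \mu:=\min\{k,\log L\}\ge1 .
\]
There are at most $(en/k)^k\le2^{kL}$ subsets of $[n]$ of size at most $k$. Also $kL\mu=O(n)$. All implied constants are absolute.

\subsection{Support Recovery in One-Bit Compressed Sensing}
Let $\sgn(a)=1$ for $a\ge0$ and $\sgn(a)=-1$ otherwise. A vector $x\in\R^n$ is \emph{$k$-sparse} if $|\supp(x)|\le k$. The decoder receives $y=\sgn(Ax)$. The two signs $\sgn(a)$ and $\sgn(-a)$ determine the indicator $\nz(a)$ of $a\ne0$. Our constructions therefore use the \emph{results} $\nz(A^ix)$, at the price of doubling $m$. Following~\cite{LM25}, a row that meets $\supp(x)$ and is orthogonal to $x$ is an \emph{accidental zero} for $x$.

A scheme is \emph{universal} if one matrix works for all $k$-sparse $x$. It is \emph{probabilistic} if, for each fixed $k$-sparse $x$, a random matrix works with high probability. For an output $S\subseteq[n]$ there are three standard goals~\cite{MMP22,LM25}.
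\begin{itemize}
\item \emph{Exact recovery:} $S=\supp(x)$.
\item \emph{$\epsilon$-approximate recovery:} both $S\setminus\supp(x)$ and $\supp(x)\setminus S$ have size at most $\epsilon|\supp(x)|$.
\item \emph{$\epsilon$-superset recovery:} $S\supseteq\supp(x)$ and $|S|\le(1+\epsilon)|\supp(x)|$.
\end{itemize}

The decoding time $D$ is measured on a Word-RAM with $\Theta(\log n)$-bit words and lazily initialized working arrays. The decoder has random access to $y$ and to read-only tables that are prepared together with $A$. Our tables for universal recovery take $O(nkL)$ words, the same order as the matrix consulted by the exact decoder of~\cite{LM25}.

\paragraph{Earlier work.}
Acharya, Bhattacharyya and Kamath~\cite{ABK17} showed that universal exact recovery is possible with $O(k^2\log n)$ measurements and needs $\Omega(\min\{n,k^2\log_kn\})$. Their decoder also works with the $O(k^2\log_k^2n)$-row matrices of Kautz and Singleton~\cite{KS64}. Matsumoto, Mazumdar and Pal~\cite{MMP22} treated approximate and superset recovery. All these decoders take time $\Omega(n)$. Sublinear-time universal recovery was obtained by Nakos~\cite{Nak17} and improved in~\cite{LM25}, whose schemes have since been applied to mixtures of classifiers~\cite{LM26}.

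In group testing, Cheraghchi and Nakos~\cite{CN20} quickly find $O(k)$ candidates from $O(kL)$ tests. Taking $k$ suitably weighted copies of each test transfers this to 1bCS, but costs order $k^2L$ in both measurements and time, whatever $\epsilon$ is.

\paragraph{Our results.}
We call our schemes SPOOL, for \emph{shared pool} decoding, and keep the suffixes AA, AE and EE of~\cite{LM25} for the three settings. Table~\ref{tab} gives the comparison.
\begin{itemize}
\item SPOOL-AA returns two sets, one inside $\supp(x)$ and one containing it, that differ in at most $\epsilon|\supp(x)|$ indices. Its running time does not depend on $\epsilon$.
\item SPOOL-AE recovers the support exactly in the same time. Its number of measurements matches the best bounds known for arbitrary decoders, and is optimal up to a constant when $n\le k^{O(1)}$.
\item For probabilistic recovery we raise the counting lower bound $\Omega(k\log(n/k))$ to $\Omega(\min\{n,k\log n\})$. SPOOL-EE attains it. This last upper bound is a direct combination of known ideas, and we include it to show tightness.
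\end{itemize}

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}lll@{}}
\toprule
& Measurements & Decoding time\\
\midrule
\multicolumn{3}{c}{\textbf{Universal $\epsilon$-approximate and $\epsilon$-superset recovery}}\\
\midrule
\cite{MMP22}, approximate & $O(\epsilon^{-1}kL)$ & $O(\epsilon^{-1}nL)$\\
\cite{MMP22}, superset & $O((\epsilon^{-1}k+k^{3/2})L)$ & $\Omega(n)$\\
\cite{LM25}, approximate & $O(\epsilon^{-1}kL\log n)$ & $O(\epsilon^{-2}kL\log n)$\\
Theorem~\ref{thm:aa}, both & $O((\epsilon^{-1}+\mu)kL)$ & $O(kL\mu)$\\
\midrule
\multicolumn{3}{c}{\textbf{Universal exact recovery}}\\
\midrule
Lower bound~\cite{ABK17} & $\Omega(\min\{n,k^2\log_kn\})$ & \\
\cite{ABK17} & $O(k^2\log n)$ & $O(nk\log n)$\\
\cite{Nak17} & $O(k^3\log n)$ & $k^3\,\mathrm{poly}(\log n)$\\
\cite{LM25} & $O(k^2L\log n)$ & $O(k^3L\log n)$\\
Theorem~\ref{thm:ae} & $O(\min\{n,\,k^2L,\,k^2\log_k^2n\})$ & $O(kL\mu)$\\
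\midrule
\multicolumn{3}{c}{\textbf{Probabilistic exact recovery}}\\
\midrule
\cite{LM25} & $O(k\log k\log n)$ & $O(m)$\\
Theorems~\ref{thm:lb} and~\ref{thm:ee} & $\Theta(\min\{n,k\log n\})$ & $O(m)$\\
\bottomrule
\end{tabular}
\caption{Old and new bounds. Here $L=\lceil\log(en/k)\rceil$ and $\mu=\min\{k,\log L\}$.}
\label{tab}
\end{table}

Three limitations should be noted. For $\epsilon>1/\mu$, SPOOL-AA uses a factor $O(\epsilon\mu)$ more measurements than the slow approximate scheme of~\cite{MMP22}. Our universal matrices have $O(\log n)$-bit integer entries, while those of~\cite{LM25} are binary. As in~\cite{LM25}, they are obtained by the probabilistic method.

\paragraph{Organization.}
Section~\ref{sec:uni} builds the universal schemes and ends with the main results, Theorems~\ref{thm:aa} and~\ref{thm:ae}. Section~\ref{sec:prob} treats probabilistic recovery, and Section~\ref{sec:con} lists open problems.

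\section{SPOOL: Universal support recovery}\label{sec:uni}
We use the familiar plan of first listing candidates and then filtering them~\cite{INR10,CN20,LM25}. The sensing matrix is $A=[A';A'']$. From $A'$ we compute a list $\Lambda\supseteq\supp(x)$ of size $O(k)$. We then look in $A''$ for rows that isolate single members of the list. Such a row cannot cancel, so its result decides that member.

The first stage builds on the tree search of Cheraghchi and Nakos~\cite{CN20} and Price and Scarlett~\cite{PS20}, with three changes. The search has many starting points, so that most support elements are alone at one of them. All its levels share one pool of measurements. Finally, a zero result is trusted only as long as a single search node depends on it. Together these changes force every missed set of indices to produce more accidental zeros than linear algebra permits.

\subsection{Combinatorial structures}
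Generic weights were used against cancellation in~\cite{MMP22,LM25}. We need a version that bounds the total number of accidental zeros in a matrix.

\begin{lemma}\label{lem:weights}
The ones of any $B\in\{0,1\}^{m'\times n}$ can be replaced by integers in $[16n(m')^2]$ so that every nonzero $z\in\R^n$ has fewer than $2|\supp(z)|$ accidental zeros.
\end{lemma}
\begin{proof}
Draw the weights independently and uniformly from $[q]$, where $q=16n(m')^2$. Fix a set $T$ of size $t\ge1$ and $2t$ rows that meet $T$, and reveal these rows in order. Let $Z_i$ be the space of vectors supported within $T$ and orthogonal to the first $i$ rows. Call step $i$ \emph{idle} if $Z_{i-1}$ contains a vector with support exactly $T$ and $Z_i=Z_{i-1}$. The new row is orthogonal to a given vector with support $T$ with probability at most $1/q$. So each step is idle with conditional probability at most $1/q$.

Suppose some $z$ with support $T$ is orthogonal to all $2t$ rows. Then every step is idle or lowers the dimension, so at least $t$ steps are idle. This has probability at most $4^tq^{-t}$. Summing over $T$ and the rows gives $\sum_{t\ge1}(4n(m')^2/q)^t<1$.
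\end{proof}

We next define the structure on which the search runs. Let $\Delta$ be a large absolute constant, an integer that is fixed in the proof of Proposition~\ref{prop:tree}.

\begin{definition}\label{def:tree}
A \emph{refinement tree of size $P$}, where $P>L$, is a rooted tree whose vertices, called \emph{layers}, each carry a partition of $[n]$. Its leaves are called \emph{sources}. The \emph{successor} of a non-root layer is its neighbor towards the root. We require the following.
\begin{enumerate}
\item The partition of the successor of a layer is obtained by splitting each part of that layer into at most $\Delta$ parts.
\item All source-to-root paths end with the same $P$ layers, called the \emph{tail}. These are not sources, and each carries the partition into singletons. There are at most $P$ other layers.
\item The sources have at most $\Delta kP$ parts in total.
\end{enumerate}
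A \emph{node} is a layer together with one of its parts. Its \emph{children} are the nodes of the successor layer that it contains. The tree is \emph{separating} if, for every nonempty $T\subseteq[n]$ with $|T|\le k$, at least half of the elements of $T$ lie in a source node that contains no other element of $T$.
\end{definition}

\begin{example}\label{ex:binary}
For $i=L,L-1,\dots,1$, partition the indices $j$ by the value of $\lfloor(j-1)/2^i\rfloor$, and then append a tail of length $P=L+1$. This \emph{binary splitting tree} has one source, with at most $k$ parts. It is in general not separating. Many support elements may share a node, and their values may cancel in every measurement of that node.
\end{example}

To get a separating tree we label each index by a random walk on an expander, and let the search start at any position of the walk. The hitting estimate in the proof is the standard one of Ajtai, Koml\'os and Szemer\'edi; see~\cite[Section~3]{HLW06}.

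\begin{proposition}\label{prop:tree}
There is a separating refinement tree of size $P=O(L\log L)$.
\end{proposition}
\begin{proof}
We use the following fact. There is a constant $d$ such that, for every perfect square $N$, some undirected $d$-regular multigraph on $[N]$ has a transition matrix $G$ with $\|G-\mathbf 1\mathbf 1^{\top}/N\|\le2^{-9}$ in operator norm. A fixed power of the Margulis--Gabber--Galil graph has this property~\cite[Section~8]{HLW06}. Choose a square $N\in[2^9k,2^{11}k]$ and a power of two $R\in[L,2L)$. Set $\Delta=\max\{d,2^{11}\}$.

\emph{Construction.} Take a uniformly random injection $j\mapsto(X_1(j),\omega(j))$ from $[n]$ to $[N]\times\{0,1\}^L$. Independently for each $j$, continue $X_1(j)$ to a random walk $X_1(j),\dots,X_R(j)$. Define layers as follows.
\begin{itemize}
\item Let $I\subsetneq[R]$ be a dyadic interval and $0\le i<|I|$. Extend $I$ by the $i$ nearest positions of its dyadic sibling. Layer $(I,i)$ partitions the indices by their walks on this extended interval. Its successor is $(I,i+1)$ if $i+1<|I|$. Otherwise it is $(I',0)$, where $I'$ is the dyadic parent of $I$.
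\item For $0\le i<L$, layer $([R],i)$ partitions the indices by the whole walk and the first $i$ bits of $\omega(j)$. Its successor is $([R],i+1)$, or the first tail layer if $i=L-1$.
\end{itemize}
Passing to a successor reveals one bit, or one neighbor of an endpoint of the known walk. So a part splits into at most $\Delta$ parts. We have defined $R\log R+L$ layers. Attach four independent copies of this construction to one tail of length $P=4(R\log R+L)$. The sources are the $4R$ layers $(\{s\},0)$, which have at most $4RN\le\Delta kP$ parts in total.

\emph{Separation.} Fix $T$ of size $t\le k$ and one copy, and reveal the data of the elements of $T$ in increasing order. Say that $j$ \emph{repeats} at position $s$ if $X_s(j)=X_s(j')$ for an earlier $j'\in T$.

Fix $j$ and positions $s_1<\dots<s_h$, with $h\ge1$. Let $\Pi_i$ be the coordinate projection onto the at most $t$ vertices used at position $s_i$ by earlier elements. A walk with a uniform start would repeat at all these positions with probability
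\[
N^{-1}\mathbf 1^{\top}\Pi_1G^{s_2-s_1}\Pi_2\cdots G^{s_h-s_{h-1}}\Pi_h\mathbf 1\le\frac tN\,2^{-8(h-1)} .
\]
Here we used $\|\Pi_i\mathbf 1\|^2\le t$ and $\|\Pi_iG^u\Pi_{i+1}\|\le t/N+2^{-9}\le2^{-8}$ for $u\ge1$. Since $N2^L\ge2n$, the actual start $X_1(j)$ takes each value with conditional probability at most $2/N$. Hence $j$ repeats at all $h$ positions with conditional probability at most $(t/k)2^{-8h}$.

Suppose $T$ violates separation. Then at every position of every copy, more than $t/2$ elements share their vertex with another element, so at least $t/4$ elements repeat. In one copy there are thus at least $tR/4$ repeats, made by at least $t/4$ elements. There are at most $2^{tR}$ patterns of repeats, so this has probability at most $2^{tR}(t/k)^{t/4}2^{-2tR}$. Using all four copies and a union bound, the tree fails to be separating with probability at most
\[
\sum_{t=1}^k\Bigl(\frac{en}t\Bigr)^t\Bigl(\frac tk\Bigr)^t2^{-4tR}\le\sum_{t\ge1}2^{-3tR}<1.\qedhere
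\]
\end{proof}

\subsection{Shared pool decoding}
Fix a refinement tree of size $P$, an integer $r\ge1$, and a map $g$ from the nodes of all layers to one set $[M]$ of \emph{buckets}. The matrix $A'$ has $r$ rows for each bucket $\beta$. The support of each of these rows is the union of the nodes in $g^{-1}(\beta)$. The nonzero weights will be chosen later. A bucket is \emph{lit} if at least one of its $r$ results is nonzero.

\begin{algorithm}[ht]
\caption{Shared pool search}\label{alg:search}
\begin{algorithmic}[1]
\State Set $\Lambda=\varnothing$ and \emph{visit} all source nodes.
\State Apply the following rules until none has any effect.
\Statex \quad(R1) \emph{Open} a visited node whose bucket is lit.
\Statex \quad(R2) Open a visited node whose bucket holds another visited node.
\Statex \quad(R3) Visit the children of an open node.
\Statex \quad(R4) If the root-layer node $\{j\}$ is open, add $j$ to $\Lambda$, and visit and open all nodes containing $j$.
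\State \Return $\Lambda$
\end{algorithmic}
\end{algorithm}

Let $V$ be the set of visited nodes. Algorithm~\ref{alg:search} can be run with a queue in time $O(rM+|V|)$. For (R2), each bucket remembers its first visitor. That node is opened when a second visitor arrives, and all visitors after the first are opened on arrival. Rule (R4) costs $O(P)$ per listed index, and each listed index has $P$ visited tail nodes of its own. In particular,
\begin{equation}\label{eq:list}
|\Lambda|\le|V|/P .
\end{equation}

Rules (R2) and (R4) could in principle set off a long cascade. The next lemma rules this out for all signals at once.

\begin{lemma}\label{lem:small}
For every refinement tree there are $M=O(kP)$ and a map $g$ with the following property. For every $r$, every choice of weights and every $k$-sparse $x$, Algorithm~\ref{alg:search} visits $O(kP)$ nodes. Consequently $|\Lambda|\le C_1k$ for an absolute integer constant $C_1\ge1$.
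\end{lemma}
\begin{proof}
Put $F=kP$, $a=4(\Delta+1)$ and $M=24a^2F$, and let $g$ be uniformly random. For a $k$-set $\Sigma$, define the \emph{ideal search} as follows. It starts with $\Lambda=\Sigma$, visits the source nodes, and visits and opens all nodes that meet $\Sigma$. It then applies (R2)--(R4) in a fixed order. It visits one node at a time, and it depends only on $\Sigma$ and $g$.

If $\supp(x)\subseteq\Sigma$, then every lit bucket holds a node that meets $\Sigma$. A visited node in that bucket either is this node or shares the bucket with it. So the final state of the ideal search is also closed under (R1), and it contains the state of Algorithm~\ref{alg:search}. It suffices to bound the ideal search.

Call a visit a \emph{hit} if its bucket already holds a visited node. Consider any moment, and let $H$ be the number of hits so far. At most $2H$ visited nodes share their bucket with another visited node. Let $j\in\Lambda\setminus\Sigma$. Before $j$ was listed, its tail nodes could be visited only by (R3) and opened only by (R2). Working back from the root, all $P$ of them were opened by (R2). Therefore $P|\Lambda\setminus\Sigma|\le2H$.

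Let $W$ consist of the nodes that meet $\Lambda$ and the visited nodes that share a bucket with another visited node. At most $2kP$ nodes meet $\Sigma$, and each $j\in\Lambda\setminus\Sigma$ lies in at most $P$ nodes outside the tail. Hence
\[
|W|\le2kP+2H+P|\Lambda\setminus\Sigma|\le2F+4H .
\]
Every open node is in $W$. Every visited node is a source node, a member of $W$, or a child of a member of $W$. So at every moment
\[
|V|\le\Delta F+(\Delta+1)(2F+4H)\le a(F+H).
\]

If the search makes $2aF$ visits, at least $F$ of these visits are therefore hits. Reveal $g(v)$ only when $v$ is first visited. Each of the first $2aF$ visits is a hit with conditional probability at most $2aF/M=1/(12a)$. The search thus reaches $2aF$ visits with probability at most
\[
\binom{2aF}{F}(12a)^{-F}\le(e/6)^F<2^{-F}.
\]
There are at most $2^{kL}<2^F$ sets $\Sigma$, so some $g$ works for all of them. The bound on $|\Lambda|$ follows from~\eqref{eq:list}.
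\end{proof}

\begin{lemma}\label{lem:complete}
Let the weights of $A'$ be given by Lemma~\ref{lem:weights}. Suppose that the tree is separating and $r=4$, or that the tree is arbitrary and $r=2k$. Then $\supp(x)\subseteq\Lambda$ for every $k$-sparse $x$.
\end{lemma}
\begin{proof}
Suppose that $T=\supp(x)\setminus\Lambda$ is nonempty. Let $z$ agree with $x$ on $T$ and vanish elsewhere. Call a node \emph{stuck} if it meets $T$ and is visited but not open at the end.

Let $v$ be stuck. By (R1) and (R2), its bucket is not lit and holds no other visited node. By (R4), all nodes that meet $\Lambda$ are visited and open, so none of them is in this bucket. The $r$ rows of the bucket therefore vanish on $\Lambda$, meet $T$, and are orthogonal to $x$. They are accidental zeros for $z$. Distinct stuck nodes have distinct buckets, so Lemma~\ref{lem:weights} gives
\begin{equation}\label{eq:stuck}
r\cdot\#\{\text{stuck nodes}\}<2|T| .
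\end{equation}

Take $j\in T$ and a source node containing $j$, and follow the nodes containing $j$ from there to the root. The last one is not open, since $j\notin\Lambda$. The first one that is not open has been visited, so it is stuck. If $r=2k$, this already contradicts~\eqref{eq:stuck}.

If the tree is separating, then for at least $|T|/2$ indices $j\in T$ we can start from a source node that meets $T$ only in $j$. The stuck node we reach is a subset of that source node. These stuck nodes are therefore distinct, which contradicts~\eqref{eq:stuck} for $r=4$.
\end{proof}

\begin{corollary}\label{cor:list}
There is a matrix $A'$ with $O(kL\mu)$ rows and $O(\log n)$-bit integer entries such that, for every $k$-sparse $x\in\R^n$, Algorithm~\ref{alg:search} returns in time $O(kL\mu)$ a list $\Lambda\supseteq\supp(x)$ of size at most $K_0:=\min\{n,C_1k\}$.
\end{corollary}
\begin{proof}
If $k\le\log L$, use Example~\ref{ex:binary} with $r=2k$. Otherwise use Proposition~\ref{prop:tree} with $r=4$. Choose $g$ by Lemma~\ref{lem:small} and then the weights by Lemma~\ref{lem:weights}, and apply Lemma~\ref{lem:complete}. In both cases $rM=O(kL\mu)=O(n)$.
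\end{proof}

\subsection{Finding isolating rows}
Scanning the columns of all candidates in a standard filtering matrix takes time of order $kL/\epsilon$. We avoid this with blocks in which the collisions between two columns can be listed directly. They combine two-level hashing, in the spirit of~\cite{FKS84}, with the polynomial matrices of~\cite{KS64}.

\begin{definition}\label{def:block}
Let $t\le K<2n$ be powers of two, and put $\lambda=K/t$ and $\ell=\ell_K=\lceil\log(en/K)\rceil\ge1$. If $K\lambda\ge n$, the \emph{$(K,t)$-block} is the $n\times n$ identity matrix.

Otherwise let $Q=64\lambda$, and let $b$ be the least integer with $Q^b\ge2n$. The block consists of $6\ell$ \emph{rounds}. Each round has a map $f:[n]\to[64t]$ and an injection $j\mapsto\psi_j$ from $[n]$ to the polynomials of degree less than $b$ over $\F_Q$. For each $(c,\alpha,\gamma)\in[64t]\times\F_Q^2$, the round has one binary row with support
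\[
\{j:f(j)=c,\ \psi_j(\alpha)=\gamma\}.
\]
\end{definition}

In both cases the block has $O(K\lambda\ell)$ rows. In the second case $\lambda<n/K$, so $\ell\ge2$ and $\log\lambda<\ell$. We store $f(j)$, $\psi_j$ and the values $\psi_j(\alpha)$. We also store the roots in $\F_Q$ of every nonzero polynomial of degree less than $b$, which takes $O(Q^b)=O(nQ)$ words. A polynomial fits in $O(1)$ words, and subtraction is bitwise XOR.

A \emph{call} to the block receives sets $U'\subseteq\Gamma\subseteq[n]$ with $|U'|=t$ and $|\Gamma|\le K$. It \emph{succeeds} if it returns at least $t/8$ elements of $U'$, each with a row that isolates it in $\Gamma$. For an identity block this takes time $O(t)$. Otherwise the call goes through the rounds in order, as follows.
\begin{enumerate}
\item If $|f(U')|<t/2$, skip the round. This takes time $O(t)$. A round that is not skipped is a \emph{trial}.
\item Split $\Gamma$ into classes by the value of $f$. From each class that meets $U'$ and has at most $4\lambda$ members, \emph{select} its least element of $U'$. Fewer than $t/4$ classes are larger than $4\lambda$, so more than $t/4$ elements are selected.
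\item For a selected $j$, let $Z_j$ be the sum, over the other members $j'$ of its class, of the number of distinct roots of $\psi_j-\psi_{j'}$. List these roots, giving up on $j$ once $Q$ have been listed. If $Z_j<Q$, some $\alpha\in\F_Q$ is unlisted, and the row $(f(j),\alpha,\psi_j(\alpha))$ isolates $j$ in $\Gamma$.
\item If at least $t/8$ elements were isolated, return them. Otherwise the trial \emph{fails}.
\end{enumerate}
Step 3 takes time $O(\lambda)$ per selected element, so a trial takes time $O(K)$.

\begin{lemma}\label{lem:trial}
Consider a $(K,t)$-block that is not the identity.
\begin{enumerate}
\item[(a)] The maps $f$ can be chosen so that every $t$-set $U'$ has $|f(U')|\ge t/2$ in at least $3\ell$ rounds.
\item[(b)] For fixed $f$, $U'$ and $\Gamma$, a trial with a uniformly random injection $\psi$ fails with probability at most $2^{-2K}$.
\end{enumerate}
\end{lemma}
\begin{proof}
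(a) The case $t=1$ is trivial. For $t\ge2$, choose the maps independently at random. If $|f(U')|<t/2$, more than $t/2$ elements take a value already taken by an earlier element. This has probability at most $2^t64^{-t/2}=4^{-t}$. There are at most $(en\lambda/K)^t\le2^{2t\ell}$ sets $U'$. So the claim fails with probability at most $2^{2t\ell}\,2^{6\ell}\,4^{-3t\ell}<1$.

(b) Reveal $\psi$ on the selected elements, and then on their classmates one at a time. Since $Q^b\ge2n$, each new polynomial takes any given value with conditional probability at most $2Q^{-b}$. Let $j'$ be a classmate of a selected $j$, and let $Y<b$ be the number of distinct roots of $\psi_j-\psi_{j'}$. For $i<b$, exactly $Q^{b-i}$ polynomials agree with $\psi_j$ on $i$ given points. Conditionally on the past,
\[
\E\,2^Y=\sum_{i<b}\E\binom Yi\le\sum_{i\ge0}\binom Qi\,2Q^{-i}\le2e<8 .
\]
The classes are disjoint. By Markov's inequality, $h$ given selected elements all have $Z_j\ge Q$ with probability at most $(8^{4\lambda}2^{-64\lambda})^h=2^{-52\lambda h}$. A failure requires more than $t/8$ such elements, so its probability is at most $2^t2^{-52K/8}\le2^{-2K}$.
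\end{proof}

Given $0<\epsilon\le1$, let $A''$ consist of eight $(K,t)$-blocks, each with its own injections, for all powers of two $t\le K<2K_0$ with $K/t\le8/\epsilon$. Algorithm~\ref{alg:filter} keeps a set $S$ of confirmed indices and a set $U$ of undecided ones.

\begin{algorithm}[ht]
\caption{Filtering the list}\label{alg:filter}
\begin{algorithmic}[1]
\State Set $S=\varnothing$, and let $U$ be $\Lambda$ as a sorted linked list.
\While{$|U|>\epsilon|S|$}
\State Let $K$ be the least power of two with $K\ge|S\cup U|$, and $t$ the largest with $t\le|U|$.
\State Call an unused $(K,t)$-block with $\Gamma=S\cup U$ and $U'$ the $t$ least elements of $U$.
\State Remove each returned $j$ from $U$, and add it to $S$ if its isolating row has a nonzero result.
\EndWhile
\State \Return $S$ and $U$
\end{algorithmic}
\end{algorithm}

One call may need many trials. To get a running time independent of $\epsilon$, we bound the failed trials of the whole run together.

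\begin{proposition}\label{prop:filter}
The matrix $A''$ has $O(kL/\epsilon)$ rows. It can be chosen so that the following holds whenever $|\Lambda|\le K_0$ and $\supp(x)\subseteq\Lambda$. Algorithm~\ref{alg:filter} runs in time $O(kL)$ and returns sets with
\[
S\subseteq\supp(x)\subseteq S\cup U,\qquad|U|\le\epsilon|S| .
\]
\end{proposition}
\begin{proof}
We have $\ell_K\le L+1+\max\{0,\log(k/K)\}$. Summing over the powers of two $K<2K_0$ gives
\begin{equation}\label{eq:sum}
\sum_KK\ell_K=O(kL).
\end{equation}
The number of rows is $\sum_K\sum_{\lambda\le8/\epsilon}O(K\lambda\ell_K)=O(kL/\epsilon)$, since $\lambda$ also runs over powers of two. Fix all maps $f$ by Lemma~\ref{lem:trial}(a), and draw all injections independently and uniformly.

\emph{Correctness.} While $\supp(x)\subseteq S\cup U$, a row that isolates $j$ in $S\cup U$ has result $\nz(x_j)$. So the inclusions $S\subseteq\supp(x)\subseteq S\cup U$ are preserved. Inside the loop, $K<2|S\cup U|\le4|U|/\epsilon<8t/\epsilon$, so $(K,t)$-blocks are present in $A''$. A value of $t$ is used only while $t\le|U|<2t$, and a successful call removes at least $t/8$ elements from $U$. Hence each $t$ is used at most eight times, and an unused block is always available. There are at most $8(1+\log K_0)\le8K_0$ calls.

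A non-identity block has at most $2^K(en/K)^K\le2^{2K\ell}$ possible inputs. By Lemma~\ref{lem:trial}, it fails on a given input with probability at most $2^{-6K\ell}$. So it fails on some input with probability at most $2^{-4K\ell}\le2^{-8K}$. At most $8K$ blocks have a given $K$. Thus every call succeeds, except with probability $\sum_K8K2^{-8K}<1/16$.

\emph{Cost of the failed trials.} The run is determined by the injections and the pair $(\Lambda,\supp(x))$. There are at most $2^{K_0}(en/K_0)^{K_0}\le2^{2K_0L}$ such pairs. Fix one, and stop the run if a call fails. Let $\Phi$ be the sum of the parameters $K$ over all failed trials.

Each trial uses a fresh injection. Given the past, a call has at least $i$ failed trials with probability at most $2^{-2Ki}$. It therefore multiplies $2^\Phi$ by a factor whose conditional expectation is at most $\sum_{i\ge0}2^{-Ki}\le2$. Hence $\E\,2^\Phi\le2^{8K_0}$. By Markov's inequality, the probability that $\Phi>12K_0L$ for some pair is at most
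\[
2^{2K_0L}\,2^{8K_0}\,2^{-12K_0L}\le2^{-12}.
\]
We may thus fix the injections so that every call succeeds and the failed trials always cost $O(K_0L)=O(kL)$ in total.

\emph{Remaining cost.} Fix $K$. The skipped rounds and the calls to identity blocks cost $\sum_{t\le K}O(t\ell_K)=O(K\ell_K)$. At most $\ell_K$ values of $t$ give a non-identity block, since such a block has $\log\lambda<\ell_K$. So the successful trials also cost $O(K\ell_K)$. By~\eqref{eq:sum} the total is $O(kL)$. Finally, radix sort in base $2k$ sorts $\Lambda$ in $O(L)$ passes of time $O(k)$ each.
\end{proof}

\subsection{SPOOL schemes: universal support recovery}
We now combine the two stages.

\begin{theorem}[SPOOL-AA]\label{thm:aa}
Let $1\le k\le n$ and $0<\epsilon\le1$. There is a matrix $A$ with $O(\log n)$-bit integer entries and
\[
m=O\bigl(kL(\epsilon^{-1}+\mu)\bigr)
\]
rows, and a deterministic decoder with running time $D=O(kL\mu)$, with the following property. For every $k$-sparse $x\in\R^n$, the decoder computes from $\sgn(Ax)$ two sets with
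\[
S\subseteq\supp(x)\subseteq S^+,\qquad|S^+\setminus S|\le\epsilon|\supp(x)| .
\]
In particular, $S$ is an $\epsilon$-approximate recovery without false positives, and $S^+$ is an $\epsilon$-superset recovery.
\end{theorem}
\begin{proof}
Take $A'$ from Corollary~\ref{cor:list} and $A''$ from Proposition~\ref{prop:filter}. Let $A$ consist of the rows of $[A';A'']$ and their negatives. Run Algorithms~\ref{alg:search} and~\ref{alg:filter}, and put $S^+=S\cup U$.

\emph{Correctness.} The first algorithm gives $\Lambda\supseteq\supp(x)$ with $|\Lambda|\le K_0$. The second gives the two inclusions and $|U|\le\epsilon|S|\le\epsilon|\supp(x)|$.

\emph{Complexity.} The two stages have $O(kL\mu)$ and $O(kL/\epsilon)$ rows. They take time $O(kL\mu)$ and $O(kL)$, respectively.
\end{proof}

\begin{theorem}[SPOOL-AE]\label{thm:ae}
Let $2\le k\le n$. There is a matrix $A$ with $O(\log n)$-bit integer entries and
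\[
m=O\bigl(\min\{n,\ k^2L,\ k^2\log_k^2n\}\bigr)
\]
rows, and a deterministic decoder that computes $\supp(x)$ from $\sgn(Ax)$ in time $D=O(kL\mu)$, for every $k$-sparse $x\in\R^n$.
\end{theorem}
\begin{proof}
For the first bound, append the identity matrix to $A'$ and read the results indexed by $\Lambda$. For the second, apply Theorem~\ref{thm:aa} with $\epsilon=1/(2k)$. Then $S^+=S$, and $m=O(k^2L)$ because $\mu\le k$.

For the third, let $b=\lceil\log_kn\rceil$. We may assume $b^2<L$, as otherwise the second bound suffices. Since $L=O(b\log k)$, this gives $b=O(\log k)$ and $L=O(\log^2k)$, and hence $L\mu=O(k)$. Apply Theorem~\ref{thm:aa} with $\epsilon=\min\{1,L/(kb)\}$. This uses $O(k^2b)$ rows, and leaves $|S^+|\le2k$ and $|S^+\setminus S|\le L/b$.

We decide the remaining indices with a Kautz--Singleton matrix. Let $Q\in[2kb,4kb)$ be a power of two, so that $Q^b\ge n$. Let $\psi_j$ be the polynomial of degree less than $b$ over $\F_Q$ whose coefficient bits are the binary digits of $j-1$. Append the $Q^2=O(k^2b^2)$ binary rows with supports $\{j:\psi_j(\alpha)=\gamma\}$, and their negatives. There are fewer than $2n$ distinct differences $\psi_j-\psi_{j'}$, and we tabulate their roots.

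For $j\in S^+\setminus S$, list the roots of $\psi_j-\psi_{j'}$ for all other $j'\in S^+$. There are fewer than $2kb\le Q$ of them. An unlisted $\alpha$ gives a row that isolates $j$ in $S^+$, and its result is $\nz(x_j)$. This takes time $O(kb)$ per index, and $O(kL)$ in total.
\end{proof}

A deterministic exact decoder has at least $\binom nk$ possible outputs, so it inspects at least $k\log(n/k)$ bits of $y$ in the worst case. For $k\le n/2$, the time in Theorem~\ref{thm:ae} exceeds this number by a factor $O(\mu)$.

\section{SPOOL: Probabilistic exact support recovery}\label{sec:prob}
For probabilistic recovery, \cite{LM25} leaves a gap between $\Omega(k\log(n/k))$ and $O(k\log k\log n)$ measurements. We close it in this section.

\subsection{A lower bound from hidden coordinates}
In group testing, the bound $\Omega(\min\{n,k\log n\})$ is due to Bay, Scarlett and Price~\cite{BSP22}, building on the disguised-item arguments of~\cite{Ald19,CGHL20}. It does not transfer directly, because a sign can reveal more than a group test. We remove this advantage by using a signal with two very different scales, as in~\cite{ABK17}.

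\begin{theorem}\label{thm:lb}
Let $n\ge2$. Suppose that a random matrix $A\in\R^{m\times n}$ and a decoder recover $\supp(x)$ from $A$ and $\sgn(Ax)$ with probability at least $2/3$, for each fixed $k$-sparse $x\in\R^n$. Then $m=\Omega(\min\{n,k\log n\})$.
\end{theorem}
\begin{proof}
Clearly $m\ge1$, so we may assume that $n$ is large. Taking $x$ to be the indicator of a random $k$-set gives $2^m\ge\frac23\binom nk$, which settles the case $k\le n^{0.9}$. Let $k>n^{0.9}$, and suppose that $m\le\min\{n/8,(k\ln n)/160\}$.

Put $p=k/(4n)$, and let $T$ contain each index independently with probability $p$. Call $j$ \emph{hidden} if $j\notin T$ and every row that meets $\{j\}$ also meets $T$.

\emph{Many indices are hidden.} Fix $A$, and put $w=(2\ln n)/p\le8n^{0.1}\ln n$. With probability at least $1-1/n$, all rows with more than $w$ nonzero entries meet $T$. Delete these rows. Then delete the columns that are nonzero in more than $n^{0.2}$ remaining rows. There are at most $mw/n^{0.2}=o(n)$ such columns.

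Let $w_i$ be the number of nonzero entries of row $i$ in the reduced matrix. For $w_i\ge2$, the inequality $-\ln(1-e^{-s})\le1/s$ gives
\[
\phi_i:=-\ln\bigl(1-(1-p)^{w_i-1}\bigr)\le\frac1{p(w_i-1)}\le\frac2{pw_i}.
\]
Let $\Phi_j$ be the sum of $\phi_i$ over these rows through column $j$. Then $\sum_j\Phi_j\le2m/p\le0.05\,n\ln n$, so at most $n/2$ columns have $\Phi_j>0.1\ln n$. At most $n/8$ columns lie in a row with $w_i=1$. This leaves a set $J$ of at least $n/4$ undeleted columns of neither kind.

For $j\in J$, let $E_j$ be the event that $j\notin T$ and every reduced row through $j$ meets $T$. By Harris's inequality, increasing events of independent bits are positively correlated. Hence
\[
\Pr(E_j)\ge(1-p)e^{-\Phi_j}\ge\tfrac34n^{-0.1}.
\]
Each $E_j$ depends on at most $wn^{0.2}+1$ indices, and each index affects at most that many events. So the number $X$ of events that occur satisfies $\E X=\Omega(n^{0.9})$ and $\operatorname{Var}X=O(n^{0.6}\ln^2n)\,\E X$. By Chebyshev's inequality, $\Omega(n^{0.9})$ indices are hidden with probability $1-o(1)$, uniformly in $A$.

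\emph{Hidden indices cannot be decoded.} Let $u$ have independent standard Gaussian entries on $T$ and zeros elsewhere. Let $v\in\{0,1\}^n$ have independent Bernoulli$(p)$ entries. Both are independent of $A$ and of each other. For $\theta>0$, the signal $x=u+\theta v$ is $k$-sparse with probability $1-o(1)$.

Define $y_i^\circ=\sgn(A^iu)$ if row $i$ meets $T$, and $y_i^\circ=\sgn(A^iv)$ otherwise. In the first case $A^iu\ne0$ almost surely. So $\Pr(\sgn(Ax)\ne y^\circ)\to0$ as $\theta\to0$, where the probability includes the choice of $A$. Fix $\theta$ so that it is at most $1/n$.

The vector $y^\circ$ does not depend on the entries of $v$ at hidden indices, yet $\supp(x)$ determines these entries. Given $A$ and $y^\circ$, a decoder guesses all of them with probability at most $(1-p)^{\Omega(n^{0.9})}+o(1)=o(1)$. Its overall success probability is therefore $o(1)$. The hypothesis makes it at least $2/3-o(1)$, a contradiction.
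\end{proof}

\subsection{SPOOL scheme: probabilistic exact support recovery}
For a fixed signal, random weights prevent all accidental zeros. The same observation, with the randomness placed in the signal, appears in~\cite[Lemma~12]{FGM19}. Combining it with binary splitting~\cite{CN20,PS20} gives the matching upper bound. We give the short proof in our setting.

\begin{theorem}[SPOOL-EE]\label{thm:ee}
For $0<\delta\le1/2$, there is a random matrix with $m=O(\min\{n,k\log(n/\delta)\})$ rows, and a decoder with running time $O(m)$, that recover the support of each fixed $k$-sparse $x\in\R^n$ with probability at least $1-\delta$.
\end{theorem}
\begin{proof}
The identity matrix gives the bound $O(n)$. For the other bound, use the tree of Example~\ref{ex:binary}, the map $g$ of Lemma~\ref{lem:small}, and $r=1$. Draw the weights independently and uniformly from $[\lceil2M/\delta\rceil]$. Also draw $h=\lceil\log(2C_1k/\delta)\rceil$ independent uniform maps $[n]\to[2C_1k]$, and add one binary row for each fiber of each map.

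\emph{Correctness.} With probability at least $1-\delta/2$, none of the $M$ weighted rows is an accidental zero. Then every node that meets $\supp(x)$ has a lit bucket, so Algorithm~\ref{alg:search} returns $\Lambda\supseteq\supp(x)$. By Lemma~\ref{lem:small}, $|\Lambda|\le C_1k$. The $h$ maps are independent of $\Lambda$, and each isolates a given $j$ in $\Lambda$ with probability at least $1/2$. So every member of $\Lambda$ is isolated, and hence decided, except with probability $C_1k2^{-h}\le\delta/2$.

\emph{Complexity.} The number of rows and the time are both $O(kL+kh)=O(k\log(n/\delta))$.
\end{proof}

\section{Conclusion}\label{sec:con}
We have shown that the support of every $k$-sparse real vector can be decoded from one-bit measurements in deterministic time $O(kL\log L)$, where $L=\lceil\log(en/k)\rceil$. For exact recovery, this lowers the dependence on $k$ in~\cite{LM25} from cubic to linear and removes the extra factor $\log n$ in measurements. For approximate recovery, it removes the factor $\epsilon^{-2}$ from the time, replaces $\epsilon^{-1}\log n$ by $\epsilon^{-1}+\log L$ in the measurements, and also yields a superset of the support.

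The factor $\log L$ comes only from merging the starting points in Proposition~\ref{prop:tree}. We do not know whether a different first stage can avoid it. If so, one would get $m=O(kL/\epsilon)$ and $D=O(kL)$ for all $\epsilon$. It would also be useful to obtain our bounds with binary or explicit matrices, with small decoding tables, or with noisy signs.

\end{document}
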